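# A Short Proof that Minimum-Cost Maximal Knapsack Packing Is Solvable in O(nC) Time and O(n+C) Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ items with non-negative integer weights and integer profits, and an integer capacity $C\ge 1$, we look for a maximal knapsack packing of least total profit. Furini, Ljubić and Sinnl showed that one can be found in $O(nC)$ time and $O(n+C)$ space, at unit cost per arithmetic operation and stored number. We give a shorter, self-contained proof. Once the items are sorted by weight, the maximal packings are exactly the paths of the ordinary knapsack graph with some arcs deleted. Bellman's algorithm with one extra line therefore computes the optimal value, and a halving argument of Hirschberg's type recovers an optimal packing. The corresponding result for minimal knapsack covers follows by complementation.

## 1. Introduction

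An instance $(I,p,w,C)$ of the *Knapsack Problem* (KP) consists of items $I=\{1,\dots,n\}$, integer profits $p_i$, integer weights $w_i\ge 0$ and an integer capacity $C\ge 1$. For $S\subseteq I$ we write $w(S)$ and $p(S)$ for its total weight and profit, and we put $W=w(I)$. The KP asks for a most profitable set of weight at most $C$, and Bellman's dynamic programming (DP) algorithm solves it in $O(nC)$ time [2, 10]. This article concerns two variants in which a solution must be extremal under inclusion.

**Definition 1 (Minimum-Cost Maximal Knapsack Packing, MCMKP).** *A set $S\subseteq I$ is a* packing *if its* slack *$s=C-w(S)$ is non-negative. It is* maximal *if, in addition, $s<w_i$ for every $i\notin S$. The MCMKP asks for a maximal packing that minimizes $p(S)$.*

**Definition 2 (Maximum-Profit Minimal Knapsack Cover, MPMKC).** *Given an integer threshold $D$, a set $T\subseteq I$ is a* cover *if $w(T)\ge D$. It is* minimal *if, in addition, $w(T)-w_i<D$ for every $i\in T$. The MPMKC asks for a minimal cover that maximizes $p(T)$.*

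Throughout, an arithmetic operation or comparison takes one step, and a stored number takes one unit of space.

**Literature Overview.** The MCMKP originates in the lazy bureaucrat scheduling problem of Arkin et al. [1], and it is NP-hard even for unit profits [6]. Furini, Ljubić and Sinnl gave an $O(n^2C)$ algorithm in [4]. In [5] they obtained $O(nC)$ time and $O(n+C)$ space, and proved the equivalence with the MPMKC.

Their argument distinguishes cases according to the lightest omitted item, which ranges up to a *critical item*. Each case leaves a knapsack problem with both a lower and an upper bound on the load. These problems are solved from a shared table, and the best case is selected. To recover a solution in linear space, they invoke a general storage-reduction scheme [10, Section 3.3]; see also [12].

Jooken, Leyman and De Causmaecker [8] use the same decomposition to count maximal packings. It is also the one presented in the recent study of Ciccarelli et al. [3], who note that it solves the MPMKC directly in $O(nD)$ time. Minimal covers are known in voting theory as minimal winning coalitions, and there too they are counted by DP over sorted weights [11].

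**Our Contribution.** We reprove the main result of [5]: *an optimal MCMKP solution and its value can be computed in $O(nC)$ time and $O(n+C)$ space* (Propositions 2 and 3).

Like the earlier proofs, ours uses the fact that the lightest omitted item decides maximality. The difference is that the algorithm never has to identify this item. The inequality it must satisfy can be imposed on *every* omitted item without losing any solution, and in that form it is a test on a single DP state. This removes the case distinction, the critical item, the two-sided subproblems and the final minimization over them. What remains is one shortest path problem, for which we prove the space bound directly. No result from the literature is needed beyond counting sort.

The remaining tools are classical. Knapsack DP is commonly viewed as a path problem (see, e.g., [9]). Recovering a path by divide and conquer is due to Hirschberg [7], and carrying the splitting point along a forward pass is known from sequence alignment [13].

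Section 2 describes maximal packings as paths, Section 3 gives the algorithm, Section 4 treats the MPMKC, and Section 5 concludes.

## 2. Solution Properties for the MCMKP

An item of weight $0$ lies in every maximal packing, so we set it aside and add it back at the end. An item heavier than $C$ can never be packed, so we delete it. Counting sort then arranges, in $O(n+C)$ time and space, that

$$1\le w_1\le w_2\le\dots\le w_n\le C .$$

Let $W_i=w_1+\dots+w_i$.

**Definition 3 (Packing Graph).** *The directed graph $G$ has a source $\sigma=(-1,0)$ and nodes $(i,k)$ for $0\le i\le n$ and $0\le k\le C$. We call $i$ the* layer *and $k$ the* height *of a node. The arcs are as follows, where $1\le i\le n$:*

| type | arc | cost | present if |
|---|---|---|---|
| slack | $\sigma\to(0,k)$ | $0$ | always |
| take item $i$ | $(i-1,k-w_i)\to(i,k)$ | $p_i$ | $k\ge w_i$ |
| skip item $i$ | $(i-1,k)\to(i,k)$ | $0$ | $k<W_i$ |

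The node $(i,k)$ stands for the items $1,\dots,i$ with capacity $k$. The only departure from the usual knapsack graph is the condition $k<W_i$: the heaviest of these items may be skipped only if they do not all fit.

**Proposition 1.** *Let $0\le c\le C$. Mapping each path to the set of items it takes gives a cost-preserving bijection between the paths from $\sigma$ to $(n,c)$ in $G$ and the maximal packings for capacity $c$.*

*Proof.* Suppose first that all skip arcs are present. A path to $(n,c)$ that takes the set $S$ must begin with the arc to $(0,s)$, where $s=c-w(S)$, and it is then determined by $S$. It exists exactly when $s\ge0$, and it costs $p(S)$. Thus paths correspond to packings.

In layer $i$ this path has height $s+w(S\cap\{1,\dots,i\})$. Hence all its skip arcs belong to $G$ if and only if

$$s<w(\{1,\dots,i\}\setminus S)\qquad\text{for every } i\notin S. \tag{1}$$

If $S$ is maximal, then $s<w_i$ for every $i\notin S$, which implies (1). Conversely, for the first omitted item $i$, inequality (1) reads $s<w_i$. Every other omitted item is at least as heavy, so $S$ is maximal. If no item is omitted, both conditions are vacuous. □

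## 3. An $O(nC)$ Dynamic Programming Algorithm for the MCMKP

Let $M_i[k]$ be the cost of a shortest path from $\sigma$ to $(i,k)$. Then $M_0[k]=0$, and the at most two arcs entering $(i,k)$ give

$$M_i[k]=\min\begin{cases}M_{i-1}[k-w_i]+p_i & \text{if } k\ge w_i,\\ M_{i-1}[k] & \text{if } k<W_i,\end{cases} \tag{2}$$

where the minimum is over the lines that apply. Algorithm 1 evaluates (2) in a single array. Apart from minimizing instead of maximizing, it differs from Bellman's algorithm only in line 4.

**Algorithm 1:** Optimal values.

```
1  M[k] := 0 for k = 0,...,C
2  for i = 1,...,n
3      for k = C,...,0
4          if k ≥ W_i then M[k] := ∞
5          if k ≥ w_i then M[k] := min{ M[k], M[k − w_i] + p_i }
6  return M
```

**Proposition 2.** *Algorithm 1 computes the optimal MCMKP values for all capacities $0,\dots,C$ in $O(nC)$ time and $O(n+C)$ space.*

*Proof.* Since $k$ decreases and $w_i\ge1$, line 5 reads $M[k-w_i]$ before round $i$ changes it. Round $i$ therefore turns $M_{i-1}$ into $M_i$. By Proposition 1, $M_n[c]$ is the optimal value for capacity $c$. The time and space bounds are immediate. □

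Table 1 shows the computation on the example used in [5].

| $i$ | $w_i$ | $p_i$ | $W_i$ | $k=0$ | $1$ | $2$ | $3$ | $4$ | $5$ |
|---|---|---|---|---|---|---|---|---|---|
| 0 | – | – | – | **0** | 0 | 0 | 0 | 0 | 0 |
| 1 | 1 | 3 | 1 | 0 | **3** | 3 | 3 | 3 | 3 |
| 2 | 1 | 4 | 2 | 0 | **3** | 7 | 7 | 7 | 7 |
| 3 | 2 | 6 | 4 | 0 | **3** | 6 | 7 | 13 | 13 |
| 4 | 3 | 2 | 7 | 0 | **3** | 6 | 2 | 5 | 8 |
| 5 | 4 | 1 | 11 | 0 | 3 | 6 | 2 | 1 | **4** |

Table 1: The values $M_i[k]$ for $C=5$. The bold entries mark the path of the optimal packing $\{1,5\}$.

It remains to find a shortest path without storing the table. Heights never decrease along a path, so a path from height $a$ to height $b>a$ has exactly one arc that leads from height at most $(a+b)/2$ to height above $(a+b)/2$. Algorithm 2 finds this *crossing arc* and recurses on both sides of it. The graph is never stored, since the arcs entering a node can be listed in constant time.

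**Algorithm 2:** Trace$(u,v)$, where $v=(j,b)$ is reachable from $u=(i,a)$.

1. If $a=b$, return. Otherwise put $h=(a+b)/2$.
2. Compute the distances from $u$ to the nodes in layers $i,\dots,j$ with heights $a,\dots,b$. Proceed layer by layer, minimizing over the entering arcs within this range, and keep only two layers in memory.
3. During this pass, give each reachable node $z$ of height above $h$ a label. Let $(z',z)$ be an entering arc that attains its distance. The label is $(z',z)$ if $z'$ has height at most $h$, and is the label of $z'$ otherwise.
4. Let $(x,y)$ be the label of $v$, and release the arrays. If $(x,y)$ is a take arc, print its item.
5. Call Trace$(u,x)$ and Trace$(y,v)$.

**Proposition 3.** *An optimal MCMKP solution can be computed in $O(nC)$ time and $O(n+C)$ space.*

*Proof.* A maximal packing exists, so $(n,C)$ is reachable from $\sigma$ by Proposition 1. We call Trace$(\sigma,(n,C))$. For a general call put $m=j-i$ and $d=b-a$. If $d\ge1$, then $m\ge1$, and the parameters of the two subcalls satisfy

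$$m_1+m_2=m-1,\qquad d_1,d_2\le d/2, \tag{3}$$

because $(x,y)$ advances one layer and crosses height $h$.

*Correctness.* We show by induction on $d$ that Trace$(u,v)$ prints the items of a shortest $u$–$v$ path. If $d=0$, no such path takes an item, since weights are positive. Let $d\ge1$. Every $u$–$v$ path stays in the range scanned in step 2. By step 3, each label is the crossing arc of a shortest path from $u$ to the labelled node, so $(x,y)$ lies on a shortest $u$–$v$ path. Any shortest $u$–$x$ path, followed by $(x,y)$ and any shortest $y$–$v$ path, is then a shortest $u$–$v$ path, and the claim follows. By Proposition 1, the first call prints an optimal solution.

*Time.* Charge the constant cost of a call with $d=0$ to its caller. A call with $d\ge1$ scans at most $(m+1)(d+1)\le4md$ nodes, so its own work is at most $Kmd$ for some constant $K$. By induction and (3), its total time is at most

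$$Kmd+2K(m_1+m_2)\frac d2\le 2Kmd .$$

The first call has $m=n+1$ and $d=C$.

*Space.* Only one call at a time holds arrays, and they have size $O(C)$. By (3), at most $2+\log_2 C$ calls are pending, and each holds $O(1)$ numbers. The input, the sums $W_i$ and the output take $O(n)$ space. □

**Remark.** It matters that Algorithm 2 splits a path rather than an instance. The proof of Proposition 6 in the preprint of [5] assumes that, for every partition $I=I_1\cup I_2$, the capacity can be split as $C_1+C_2$ so that optimal solutions of the two parts combine into an optimal solution of the whole.

This fails for $w=(1,2,3)$, $p=(3,1,2)$, $C=3$ and $I_1=\{1\}$. The optimum is $\{3\}$, of cost $2$. If $C_1\ge1$, item 1 is forced and the cost is at least $3$. If $C_1=0$, the two parts yield $\{2\}$, which is not maximal.

That proof can be repaired by first fixing the lightest omitted item and the load, and applying the storage-reduction scheme to the remaining exact-weight knapsack problem. The proof above needs no such step.

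## 4. Equivalence Between MCMKP and MPMKC

For completeness we include the transfer to covers. The statement is from [5], where it is derived from integer programming models. The direct argument below also appears in [3, Proposition 4.7]. In this section $I$ is the original item set, before any preprocessing.

**Proposition 4.** *Let $C+D=W$. A set $S$ is a maximal packing for capacity $C$ if and only if $T=I\setminus S$ is a minimal cover for threshold $D$. Moreover, $p(T)=p(I)-p(S)$.*

*Proof.* We have $C-w(S)=w(T)-D$. Each of Definitions 1 and 2 says that this number is non-negative and smaller than $w_i$ for every $i\in T$. The profit identity is clear. □

**Corollary 1.** *For $0<D<W$, an optimal MPMKC solution can be computed in $O(n(W-D))$ time and $O(n+W-D)$ space.*

*Proof.* Apply Proposition 3 with $C=W-D$ and take the complement. □

## 5. Conclusions and Future Work

For items sorted by weight, maximality amounts to deleting the skip arcs with $k\ge W_i$ from the knapsack graph. The time and space bounds of [5] then follow from a single shortest path computation. The same recursion gives the optimal values for all smaller capacities, and the proof does not use the signs of the profits.

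The asymptotic bounds are those of [5], and we have not run experiments. It would be interesting to compare the two algorithms on the benchmark instances of that paper.
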